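# A Short Proof of the Sufficient Family for the Reeds-Shepp Interval Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns the shortest path of a Reeds-Shepp car between two points of an obstacle-free plane when its heading at each point must lie in a given interval. Rathinam, Manyam and Zhang gave a list of path types that always contains a shortest path. They derived it from the classification of shortest paths with fixed headings. We prove all nine cases of their theorem without that classification. The only results quoted in the proof are Pontryagin's principle and Filippov's existence theorem. Three elementary changes to a path do the rest. The same argument recovers the fixed-heading family of 46 paths, and lowers the constant in their bound for several waypoints from $3\rho$ to $\rho$, where $\rho$ is the turning radius.

## I. Introduction

A Reeds-Shepp car drives at unit speed in forward or reverse gear, with turning radius at least $\rho$. Given two waypoints and an interval of permitted headings at each, the *Reeds-Shepp interval problem* asks for a shortest path from one waypoint to the other. Rathinam, Manyam and Zhang [1, Theorem 1] found a sufficient family of paths for this problem and used it to plan routes through many waypoints.

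When both headings are fixed, Reeds and Shepp [2] found a sufficient family of 48 paths. Boissonnat *et al.* [3] and Sussmann and Tang [4] derived the result from Pontryagin's principle. The proof in [4] also uses the theory of envelopes and arrives at 46 paths. Souères and Laumond [5] restricted the arc lengths and completed the synthesis. A free final heading is treated in [6], [7], and heading intervals for the forward-only Dubins car in [8]. Li *et al.* [9] mention a phase-portrait proof of the fixed-heading result, which we have not examined.

The proof in [1] starts from the geometric description of optimal paths in [3], [4] and from the seven classes of paths, with their restrictions, in [5]. It tests each class against four sign patterns of an adjoint variable. This settles one of nine boundary cases, and the others are left to the same method. A complete proof along that route therefore includes the whole fixed-heading classification.

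The objective of this article is to remove that dependence. We work with the heading as a function of time. Pontryagin's principle cuts a path into straight segments and copies of one two-arc manoeuvre, which we call a block. The main step is to show that a complete block leaves room for almost nothing else.

### A. Contributions

- We prove the theorem of [1] in all nine cases, assuming no earlier result on the Reeds-Shepp car (Section IV).
- The classification and its envelope arguments are replaced by three short steps: flipping a half turn (Lemma 2), moving the cusps (Lemma 3), and collecting all reverse motion into one arc (Lemma 4).
- The last step also improves the bound in [1] for several waypoints (Section V).

The relaxed control problem and Lemma 1 come from [3], [4], and the use of the endpoint sign conditions comes from [8], [1]. The conclusions of Lemmas 2–4 are implicit in the fixed-heading theory [2]–[5]. It is also a familiar device there to exclude a path by finding an equally long one that violates the necessary conditions. Lemma 4 is a small instance of the Markov moment problem [10]. What we offer is the short, complete route through these steps.

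## II. Notation

We follow the notation of [1] and scale lengths so that $\rho=1$. A straight segment is written $S$. An arc of unit radius is written $l$ if the heading increases along it and $r$ if the heading decreases, whatever the gear. The letter $C$ stands for either kind of arc. A subscript gives the length of a piece, and a bar marks a cusp, that is, a change of gear. Each path type includes its *degenerate forms*, in which some pieces of unspecified length are absent.

## III. Reeds-Shepp Interval Problem

Let $z\in\mathbb C$ be the position of the car and $\theta$ its heading. Let the waypoints be $z_1,z_2$, with intervals $I_j=[\theta_j^{\min},\theta_j^{\max}]$, where $\theta_j^{\min}<\theta_j^{\max}$. A *path* of *length* $T$ is a trajectory on $[0,T]$ of

$$\dot z=u\,e^{i\theta},\qquad \dot\theta=v,\qquad |u|\le1,\quad |v|\le 1,\tag{1}$$

with measurable controls. As in [1], the interval problem is to minimize $T$ subject to

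$$z(0)=z_1,\qquad z(T)=z_2,\qquad \theta(0)\in I_1,\qquad \theta(T)\in I_2 .$$

End headings are read modulo $2\pi$, and for a given path we fix representatives of them in $I_1$ and $I_2$. A minimizer is called a *solution*.

The paths of the Reeds-Shepp car are those with $u=\pm1$ and finitely many cusps. Theorem 1 shows that such a path attains the minimum. Hence every shortest path of the car is a solution.

Two paths are *equivalent* if they have the same end positions, end headings and length. A path is *optimal* if no shorter path has the same end positions and headings. Solutions are optimal. Optimality passes to subpaths and to equivalent paths. It is also preserved by rotation, by reflection, by replacing $u$ with $-u$, and by running a path backwards.

We quote two general results of optimal control.

**Fact 1** (Filippov [11]). *The interval problem has a solution.*

Filippov's theorem applies because the dynamics are smooth and bounded, the velocity sets are compact and convex, the endpoint sets are compact, and a feasible path exists: turn on the spot, drive straight, and turn again.

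For an optimal path with $T>0$, Pontryagin's principle provides a constant vector $p$ and a Lipschitz function $\lambda$, not both identically zero. The controls maximize $H=u\langle p,e^{i\theta}\rangle+v\lambda$, the maximum is a constant $h$, and $\dot\lambda=-\partial H/\partial\theta$. Rotate the axes so that $p=(0,\kappa)$ with $\kappa\ge0$. The principle and its transversality conditions then read as follows.

**Fact 2** (Pontryagin's principle [12], [13, Ch. 8]). *Almost everywhere,*

$$\dot\lambda=-\kappa u\cos\theta,\qquad \kappa u\sin\theta=\kappa|\sin\theta|,\qquad v\lambda=|\lambda|,\tag{2}$$

*and $\kappa|\sin\theta|+|\lambda|=h$ everywhere. For a solution of the interval problem, $p$ and $\lambda$ can be chosen so that, in addition,*

$$\begin{aligned}
\lambda(0)>0&\Rightarrow\theta(0)=\theta_1^{\max}, &\qquad \lambda(T)>0&\Rightarrow\theta(T)=\theta_2^{\min},\\
\lambda(0)<0&\Rightarrow\theta(0)=\theta_1^{\min}, & \lambda(T)<0&\Rightarrow\theta(T)=\theta_2^{\max}.
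\end{aligned}\tag{3}$$

Our $\lambda$ is the negative of $\lambda_\theta$ in [1], where the Hamiltonian is minimized.

## IV. Sufficient Family of Solutions

Table I reproduces the nine lists of [1, Theorem 1].

**Table I. Path types for each pair of end headings**

| Row | $\theta(0)$ | $\theta(T)$ | Types |
|---|---|---|---|
| 1 | max | min | $l\vert l\vert l,\ \ lSl,\ \ l\vert l,\ \ lr\vert rl,\ \ l\vert l_{\pi/2}Sl_{\pi/2}\vert l,\ \ l\vert l_{\pi/2}Sl,\ \ lSl_{\pi/2}\vert l$ |
| 2 | min | max | $r\vert r\vert r,\ \ rSr,\ \ r\vert r,\ \ rl\vert lr,\ \ r\vert r_{\pi/2}Sr_{\pi/2}\vert r,\ \ r\vert r_{\pi/2}Sr,\ \ rSr_{\pi/2}\vert r$ |
| 3 | max | max | $lSr,\ \ l\vert lr,\ \ lr\vert r,\ \ l\vert lr\vert r,\ \ l\vert l_{\pi/2}Sr_{\pi/2}\vert r,\ \ l\vert l_{\pi/2}Sr,\ \ lSr_{\pi/2}\vert r$ |
| 4 | min | min | $rSl,\ \ r\vert rl,\ \ rl\vert l,\ \ r\vert rl\vert l,\ \ r\vert r_{\pi/2}Sl_{\pi/2}\vert l,\ \ r\vert r_{\pi/2}Sl,\ \ rSl_{\pi/2}\vert l$ |
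| 5 | interior | interior | $S,\ \ l\vert l,\ \ r\vert r,\ \ l_{\pi/2}\vert l_{\pi/2}S$ |
| 6 | min | interior | $rS,\ \ r\vert r,\ \ rl\vert l,\ \ r\vert r_{\pi/2}S$ |
| 7 | interior | min | $Sl,\ \ l\vert l,\ \ r\vert rl,\ \ Sl_{\pi/2}\vert l$ |
| 8 | interior | max | $Sr,\ \ r\vert r,\ \ l\vert lr,\ \ Sr_{\pi/2}\vert r$ |
| 9 | max | interior | $lS,\ \ l\vert l,\ \ lr\vert r,\ \ l\vert l_{\pi/2}S$ |

**Theorem 1.** *The interval problem has a solution. Every solution is equivalent to a Reeds-Shepp path of a type, possibly degenerate, listed in the row of Table I for its end headings. The solution is itself of such a type, except possibly when $v\equiv1$, when $v\equiv-1$, or when it has the form $SC_{\pi/2}|C_{\pi/2}S$.*

The statement in [1] speaks of "the" shortest path. It is a sufficiency statement, and its proof also exchanges paths of equal length. Some exchange is unavoidable. For example, take $a=\pi/8$, $I_1=[0,a]$ and $I_2=[5a,6a]$. Every feasible path must turn through at least $4a$, so $l_a|l_a|l_a|l_a$, started at heading $a$, is a solution between its end points. It has three cusps, while no listed type has more than two.

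The rest of this section proves the theorem. We may assume $T>0$. We first read the shape of an optimal path from Fact 2.

**Lemma 1.** *Suppose $\lambda$ has a zero. Then, after scaling $(p,\lambda)$, there is a $\delta\in(0,\pi/2]$ such that*

$$|\lambda|=\sin\delta-|\sin\theta|,\qquad u=\operatorname{sgn}\sin\theta\ \text{ a.e.}\tag{4}$$

*Call $l_\delta|l_\delta$ and $r_\delta|r_\delta$ blocks. The path consists of the following parts, joined without cusps:*

- *a head, which is a final portion of a block and is present exactly when $\lambda(0)\ne0$;*
- *finitely many blocks and straight segments, possibly none;*
- *a tail, which is an initial portion of a block and is present exactly when $\lambda(T)\neq0$.*

*If $\delta<\pi/2$, there are no straight segments, and consecutive parts turn in opposite directions.*

*Proof.* If $\kappa=0$, then $\lambda$ is constant and hence zero, which is excluded. Scale so that $\kappa=1$. At a zero of $\lambda$ we get $h=|\sin\theta|\le1$. If $h=0$, then $\lambda\equiv\sin\theta\equiv0$ and (2) gives $u=0$. The car then stands still, which is not optimal. So $h=\sin\delta$ with $0<\delta\le\pi/2$, which gives the first formula in (4).

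On a component of $\{\lambda\ne0\}$, the turn rate $v=\operatorname{sgn}\lambda$ is constant and $\theta$ stays in one interval $(j\pi-\delta,j\pi+\delta)$. The gear changes exactly when $\theta$ passes $j\pi$. Where the component ends in a zero of $\lambda$, the heading is at an end of that interval. A component between two zeros is therefore a block, and any other component is a head or a tail.

Blocks have length $2\delta$, so there are finitely many. Thus the zero set of $\lambda$ consists of finitely many points and intervals. On such an interval, $\theta$ is constant and $u=\operatorname{sgn}\sin\theta=\pm1$, so the path is straight. There $\dot\lambda=0$ gives $\cos\theta=0$, and hence $\delta=\pi/2$.

No cusp occurs at a zero of $\lambda$, because $\sin\theta\ne0$ there. Finally, if $\delta<\pi/2$, the intervals $[j\pi-\delta,j\pi+\delta]$ are disjoint. The heading stays in one of them and must turn back wherever two parts meet. ∎

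Our first change to a path is the *flip*. Suppose $\theta(t_2)-\theta(t_1)=\sigma\pi$, where $t_1<t_2$ and $\sigma=\pm1$. On $[t_1,t_2]$, replace $\theta$ and $u$ by

$$\tilde\theta(t)=\theta(t_1+t_2-t)-\sigma\pi,\qquad \tilde u(t)=-u(t_1+t_2-t).$$

The car now runs through the same velocities $ue^{i\theta}$ in the opposite order, so its displacement is unchanged. The headings at $t_1$ and $t_2$ are unchanged modulo $2\pi$. A flip therefore gives an equivalent path. It reverses the order of the affected pieces and exchanges $l$ with $r$.

**Lemma 2.** *Along an optimal path, the heading never changes monotonically by more than $\pi$.*

*Proof.* Otherwise, after passing to a subpath and reflecting if necessary, $\theta$ is nondecreasing and $\theta(T)-\theta(0)>\pi$. Take any $\gamma$ with $\theta(0)<\gamma<\theta(T)-\pi$. Flip between times $t_1$ and $t_2$ at which the heading is $\gamma$ and $\gamma+\pi$.

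The new path is optimal, and its heading has a local maximum at $t_1$. Its own adjoint $\lambda$ must therefore vanish at $t_1$. By (4), in the axes belonging to the new path, $|\sin\theta|$ is largest at $t_1$. This largest value is $1$, since the heading covers an interval of length $\pi$. The gear law in (4) thus becomes

$$u=\pm\operatorname{sgn}\cos(\theta-\gamma),\tag{5}$$

with one fixed sign. This formula does not depend on the axes. A flip negates both of its sides, so it holds on the original path too.

By (5), the original path changes gear as its heading crosses $\gamma+\pi/2$. By (5) for a slightly larger value of $\gamma$, it does not change gear there. This is a contradiction. ∎

**Lemma 3.** *If $0<\delta<\pi/2$ and $a>0$, the path $l_\delta|l_\delta r_\delta|r_a$ is not optimal.*

*Proof.* By symmetry we may assume that the heading runs $-\delta\nearrow\delta\searrow-a$ and that $u=\operatorname{sgn}\theta$. For $(\gamma,m,d)$ near $(0,0,\delta)$ with $m-d\le-\delta$, consider the path whose heading runs at unit rate through

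$$-\delta\ \searrow\ m-d\ \nearrow\ m+d\ \searrow\ -a,\qquad\text{with } u=\operatorname{sgn}(\theta-\gamma).$$

The choice $(0,0,\delta)$ gives the original path. The length is $4d+a-\delta$, and the displacement is

$$\left(-\int_{m-d}^{-\delta}-\int_{m-d}^{\gamma}+2\int_{\gamma}^{m+d}-\int_{-a}^{\gamma}\right)e^{i\theta}\,d\theta
=4i\left(e^{i\gamma}-e^{im}\cos d\right)+i\left(e^{-i\delta}-e^{-ia}\right).$$

The end point is therefore unchanged if

$$e^{im}\cos d=e^{i\gamma}-(1-\cos\delta).\tag{6}$$

Since $0<\cos\delta<1$, taking the argument and modulus in (6) defines $m$ and $d$ as smooth functions of $\gamma$ near $0$. The function $d$ is even, and $m'(0)=1/\cos\delta$. For small $\gamma<0$ we thus have

$$m-d=-\delta+\gamma/\cos\delta+O(\gamma^2)<-\delta,$$

as required. The strict triangle inequality in (6) gives $\cos d>1-(1-\cos\delta)=\cos\delta$. Hence $d<\delta$, and the new path is shorter. ∎

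**Lemma 4.** *A path with $v\equiv1$ and $T\le\pi$ is equivalent to a path of type $l|l|l$ in which only the middle arc is driven in reverse. The same holds for $v\equiv-1$ and $r|r|r$.*

*Proof.* By symmetry, let $\theta(t)=t$. Put $g=(1-u)/2\in[0,1]$ and $w=\int_0^T g(t)e^{it}\,dt$. The displacement is $\int_0^Te^{it}\,dt-2w$. It suffices to obtain the same $w$ when $g$ is replaced by the indicator function of a subinterval of $[0,T]$.

This is trivial if $g=0$ a.e. Otherwise $\int g\sin t\,dt$ and $\int g\sin(T-t)\,dt$ are positive, so $w=|w|e^{im}$ with $0<m<T$. Replacing $g(t)$ by $g(T-t)$ if necessary, assume $m\le T/2$. Then $\sin(2m-t)$ is nonnegative on $[0,2m]$ and nonpositive on $[2m,T]$, so

$$|w|\sin m=\int_0^Tg(t)\sin(2m-t)\,dt\le\int_0^{2m}\sin(2m-t)\,dt=2\sin^2m .$$

Hence $|w|=2\sin d$ for some $d\in[0,m]$. The interval $[m-d,m+d]$ lies in $[0,T]$, and $\int_{m-d}^{m+d}e^{it}\,dt=2e^{im}\sin d=w$. ∎

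*Proof of Theorem 1.* A solution exists by Fact 1. Take any solution, with $\lambda$ satisfying (3).

**Case 1: $\lambda$ has no zero.** If $\lambda>0$, then $v\equiv1$ and (3) selects row 1. Lemma 2 gives $T\le\pi$, and Lemma 4 gives an equivalent path $l|l|l$. If $\lambda<0$, we get $r|r|r$ in row 2.

In the other cases Lemma 1 applies, and (3) becomes the following *end rule*. A head of $l$-arcs requires $\theta(0)=\theta_1^{\max}$, and a head of $r$-arcs requires $\theta(0)=\theta_1^{\min}$. A tail of $l$-arcs requires $\theta(T)=\theta_2^{\min}$, and a tail of $r$-arcs requires $\theta(T)=\theta_2^{\max}$.

**Case 2: $\delta=\pi/2$ and there is no block.** The path is a head $C$ or $C|C_{\pi/2}$, then $S$, then a tail $C$ or $C_{\pi/2}|C$. Any of the three may be absent. Each row of Table I lists every such combination that the end rule allows.

**Case 3: $\delta=\pi/2$ and there is a block.** Suppose the path has another turning part. Choose one separated from the block by at most a straight segment. After flipping the block if necessary, the two turn in the same direction, which contradicts Lemma 2. So the path is $SC_{\pi/2}|C_{\pi/2}S$, where the segments may be absent.

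By (4), the velocity $ue^{i\theta}$ equals $i$ on both segments and at both ends of the block. Flipping the first segment together with the block therefore merges the two segments and creates no new cusp. Further flips of the block, or of the whole path, give each of

$$l_{\pi/2}|l_{\pi/2}S,\qquad r_{\pi/2}|r_{\pi/2}S,\qquad Sl_{\pi/2}|l_{\pi/2},\qquad Sr_{\pi/2}|r_{\pi/2}.$$

The first is covered by rows 1, 3, 5 and 9, the second by rows 2, 4 and 6, the third by row 7, and the fourth by row 8.

**Case 4: $\delta<\pi/2$.** There are no straight segments, and the parts turn in alternate directions. By Lemma 3 and its reflected and reversed forms, a part next to a block contains no cusp. Such a part is therefore a head or a tail consisting of one arc. The remaining possibilities are listed below, with all the rows that the end rule permits.

| Parts | Type (rows) | Reflected type (rows) |
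|---|---|---|
| one part | $l\vert l$ (any) | $r\vert r$ (any) |
| head, tail | $l\vert lr\vert r$ (3) | $r\vert rl\vert l$ (4) |
| head, block | $lr\vert r$ (1, 3, 9) | $rl\vert l$ (2, 4, 6) |
| block, tail | $r\vert rl$ (1, 4, 7) | $l\vert lr$ (2, 3, 8) |
| head, block, tail | $lr\vert rl$ (1) | $rl\vert lr$ (2) |

Each type appears in the indicated rows of Table I, in full or as a degenerate form.

The solution was replaced by an equivalent path only in Cases 1 and 3. This proves the last assertion of the theorem. ∎

**Remark.** Without the end rule, the four cases apply to any optimal path with fixed headings. Lemma 2 also excludes the nondegenerate types $l|l_{\pi/2}Sl_{\pi/2}|l$ and $r|r_{\pi/2}Sr_{\pi/2}|r$. Counting the choices of gear, there remain 2 paths from Case 1, 28 from Cases 2 and 3, and 16 from Case 4. This recovers the sufficient family of 46 paths in [4].

## V. Bound for Several Waypoints

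Now let the turning radius be any $\rho>0$, and number $n$ waypoints in the order of visit. The algorithm *Approx* of [1] divides each interval $I_j$ into $k$ sectors of width $\Delta_j=(\theta_j^{\max}-\theta_j^{\min})/k$. It selects one sector at each waypoint so as to minimize the total length $Cost_{lb}$ of the interval solutions between consecutive waypoints. At each intermediate waypoint it then keeps either the arrival heading or the departure heading. It makes these choices so that the resulting Reeds-Shepp path is shortest.

**Corollary 1.** *The path returned by Approx has length at most $Cost_{lb}+\rho\sum_{j=2}^{n-1}\Delta_j$. For a closed tour, the same bound holds with the sum taken over all waypoints.*

*Proof.* The arrival and departure headings at waypoint $j$ differ on the circle by at most $\min(\Delta_j,\pi)$. By Lemma 4 with $u\equiv0$, a Reeds-Shepp path of length at most $\rho\Delta_j$ starts and ends at the waypoint and changes the first heading into the second. Inserting these paths gives a feasible route within the bound. This route visits each intermediate waypoint at its arrival heading, which is one of the choices *Approx* compares. ∎

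The bounds in [1, Theorem 2 and Corollary 1] have $3\rho$ in place of $\rho$. The sum in that theorem is printed with upper limit $n-2$, but its proof uses $n-1$, as we do.

## VI. Conclusions

The sufficient family for the Reeds-Shepp interval problem follows from Pontryagin's principle and three elementary changes to a path. The heading intervals enter only through the sign conditions (3), so the nine boundary cases are handled together. The fixed-heading family, which the earlier proof took as its starting point, comes out of the same argument.
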